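# A classification of unbiased estimators for the Generalized Pareto tail

Claude

*Autonomous unpublished manuscript*

## Abstract

The unbiased estimators of the GPD tail parameter $\xi$ are classified for every sample size $N$, with no assumption of linearity or invariance. An elemental estimator built on three adjacent order statistics is shown to be distributed as $\xi E+W$, where $E$ is exponential and $W$ is independent noise free of all parameters. It follows that a function of $\xi$, analytic at zero, which can be estimated without bias from any finite sample can be so estimated from three observations. These functions are identified. For $N=3$ the elemental is the only unbiased estimator of $\xi$. For $N\ge4$ all the others are generated by $N-3$ wave operators, and every linear combination of elementals is beaten, at all $\xi$ simultaneously, by a nonlinear unbiased estimator.

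## 1 Introduction

The Generalized Pareto Distribution (GPD) is the standard model for exceedances of a high threshold. With location $\mu$, scale $\sigma>0$ and tail parameter $\xi\in\mathbb R$, its distribution function is

$$F(x)=1-\Big(1+\xi\,\frac{x-\mu}{\sigma}\Big)_+^{-1/\xi},\qquad x\ge\mu,$$

the case $\xi=0$ being exponential. Let $X_1>\dots>X_N$ be an ordered sample. McRobie (2013) introduced the *elementals*

$$\hat\xi_{IJ}=\log\frac{\tau^{J-1}}{t^I},\qquad \tau=\frac{X_I-X_{J-1}}{X_I-X_J},\qquad t=\frac{X_{I+1}-X_J}{X_I-X_J},\qquad J\ge I+2.\tag{1}$$

He proved that each has mean $\xi$ at all parameter values, and that they span the location- and scale-invariant unbiased estimators of the form $\sum_{i<j}a_{ij}\log(X_i-X_j)$.

That theorem carries three restrictions: the target is $\xi$ itself, the estimator is linear in the log-spacings, and it is invariant. This paper removes all three. It then settles the question, raised there, of whether some combination of elementals is a best unbiased estimator. This is so only when $N=3$.

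An *estimator* is a Borel function of the ordered sample with finite mean under every GPD. Since the ordered sample is sufficient, nothing is lost by ignoring the original labels. Estimators that agree almost everywhere are identified. Expectations are written $\langle\cdot\rangle$, *absolutely unbiased* means unbiased for all $(\mu,\sigma,\xi)$, and *invariant* means location- and scale-invariant.

Two standard facts are used (see Rényi, 1953). First,

$$X_i=\mu+\frac{\sigma}{\xi}(G_i^{-\xi}-1),\qquad -\log G_i=\sum_{k=i}^N\frac{E_k}{k},\tag{2}$$

with independent unit exponentials $E_k$. Second, given $X_J=m$, the excesses $X_i-m$ for $i<J$ form an ordered GPD sample with location $0$, tail parameter $\xi$ and scale $\sigma_m=\sigma+\xi(m-\mu)$.

## 2 Other estimators

The classical estimators of Hill (1975) and Pickands (1975), maximum likelihood (Smith, 1987), the moment methods of Hosking and Wallis (1987) and the optimised log-spacing estimators of Segers (2005) are judged mainly by asymptotics and simulation. They are not designed to be absolutely unbiased.

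The closest work since McRobie (2013) is that of Oorschot, Segers and Zhou (2023). Their Pickands kernel is $\hat\xi_{13}$, and their extreme U-Pickands estimators average it over all subsamples of a given size. They prove unbiasedness for the GPD and asymptotic normality in the domain of attraction. These estimators are linear in the log-spacings (their Lemma 4.3), and so are combinations of elementals. Subsamples of size three give McRobie's "linearly-rising" combination. Neither paper finds the law of an elemental or treats unbiased estimators outside the linear class.

Several classical ideas are used below. Unbiased estimation by inverting an integral transform appears in Tate (1959). For exponential families with polynomial constraints, Wijsman (1958) produced statistics of mean zero from differential operators, and Kagan and Palamodov (1967) and Linnik (1968) studied them through ideals of Laplace transforms. The GPD family is not exponential and its support varies with the parameters, so a reduction and a continuation argument are needed before that approach applies. Testing optimality by covariance with statistics of mean zero goes back to Lehmann and Scheffé (1950).

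## 3 Elemental Estimators

For an elemental on three adjacent points, the statement about the mean can be replaced by one about the whole distribution.

**Proposition 1.** *For $1\le I\le N-2$ and every $\xi\in\mathbb R$,*

$$\hat\xi_{I,I+2}\ \overset{d}{=}\ \xi E+W_I,$$

*where $E$ is a unit exponential, $W_I$ is independent of $E$, and*

$$\langle e^{zW_I}\rangle=M_I(z):=\frac{\Gamma(1-Iz)\,\Gamma(1+(I+1)z)}{\Gamma(1+z)},\qquad -\frac1{I+1}<\operatorname{Re}z<\frac1I.$$

*In particular $\hat\xi_{I,I+2}$ has mean $\xi$ and variance $\xi^2+\pi^2I(I+1)/3$.*

The proof is in Appendix 1. For $I=1$ and $\xi<0$ the moment generating function is also a two-dimensional case of the integral of Selberg (1944), which provides an independent check.

## 4 Functions of the tail parameter

By Proposition 1, $e^{z\hat\xi_{I,I+2}}/M_I(z)$ has mean $1/(1-z\xi)$. This is a Cauchy kernel, so contour integration produces unbiased estimators of other functions of $\xi$.

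**Proposition 2.** *Let $g:\mathbb R\to\mathbb R$ be analytic at $0$. The following are equivalent.*

*(i) For some $N$, $g(\xi)$ has an absolutely unbiased estimator.*

*(ii) $g$ extends holomorphically from the positive axis to $\operatorname{Re}\xi>0$, and from the negative axis to $\operatorname{Re}\xi<0$.*

*(iii) For every $N\ge3$ and $I\le N-2$, some function of $\hat\xi_{I,I+2}$ is absolutely unbiased for $g(\xi)$ and has finite moments of all orders.*

*Under (ii), $g(1/z)$ is holomorphic outside a segment of the imaginary axis, and the estimator is*

$$\hat g=\frac1{2\pi i}\oint\frac{g(1/z)}{z\,M_I(z)}\,\exp\big(z\,\hat\xi_{I,I+2}\big)\,dz,\tag{3}$$

*taken anticlockwise around a thin rectangle enclosing that segment. For $N\le2$, no non-constant function of $\xi$ has an absolutely unbiased estimator.*

The proof is in Appendix 2. The choice $g(\xi)=\xi$ returns the elemental, and $g(\xi)=\xi^2$ gives $\tfrac12\hat\xi_{13}^{\,2}-\pi^2/3$. Every entire function is covered, as is $1/(1+\xi^2)$. By contrast, $1/(1+\xi+\xi^2)$ has no absolutely unbiased estimator at any sample size. Averaging (3) over all triples of observations gives an unbiased U-statistic whose variance is $O(1/N)$.

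### An example: quantiles

Let $N\ge4$, and let $x_p=\mu+\sigma(p^{-\xi}-1)/\xi$ be the level exceeded with probability $p$. Take $I=1$ in (3), with the entire function

$$g(\xi)=\frac{N-1-\xi}{N}\Big[(N-\xi)\,\frac{p^{-\xi}-1}{\xi}-1\Big].$$

Then $X_N+(X_{N-1}-X_N)\,\hat g$ is equivariant, and is unbiased for $x_p$ whenever $\xi<N-1$. Indeed, by (2), $\hat\xi_{13}$ depends only on $E_1,E_2$ and is independent of $(X_{N-1},X_N)$, while

$$\langle X_N\rangle=\mu+\frac{\sigma}{N-\xi},\qquad\langle X_{N-1}-X_N\rangle=\frac{N\sigma}{(N-\xi)(N-1-\xi)}.$$

The range of $\xi$ cannot be enlarged. An equivariant estimator is $X_N$ plus a homogeneous function of degree one of the excesses over $X_N$. Unless that function vanishes, its conditional absolute mean contains a radial integral comparable to $\int^\infty r^{-(N-1)/\xi}dr$, which diverges for $\xi\ge N-1$.

## 5 Completeness

Given one absolutely unbiased estimator, such as (1) or (3), all the others are obtained by adding an estimator $Z$ whose mean is always zero. It remains to describe these.

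Put $n=N-1$, $y_i=X_i-X_N$ and $\mathcal C=\{y_1>\dots>y_n>0\}$. For each value $m$ of the minimum, write

$$Z_m(y)=Z(m+y_1,\dots,m+y_n,m).$$

Let $e_1,\dots,e_n$ be the elementary symmetric polynomials in $y$, and let $\zeta_m$ be the image of the signed measure $Z_m(y)\,dy$ under $y\mapsto(e_1,\dots,e_n)$. This map is one-to-one on $\mathcal C$, and $\zeta_m$ has density $Z_m/\prod_{i<j}(y_i-y_j)$ on its range.

**Proposition 3.** *Let $N\ge3$ and let $Z$ be any estimator. The following are equivalent.*

*(a) $\langle Z\rangle=0$ for all $(\mu,\sigma,\xi)$.*

*(b) $\langle Z\rangle=0$ for all $\mu,\sigma$ and all $\xi$ in some non-empty open interval.*

*(c) For almost every $m$ there are tempered distributions $\phi_2,\dots,\phi_{N-2}$, depending on $m$ and supported in $[0,\infty)^n$, such that*

$$\zeta_m=\sum_{j=2}^{N-2}\Big(\frac{\partial^2}{\partial e_{j-1}\,\partial e_{j+1}}-\frac{\partial^2}{\partial e_j^2}\Big)\phi_j.\tag{4}$$

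*For $N=3$ the sum is empty. The ordered sample is then a complete statistic, and no function of $(\mu,\sigma,\xi)$ has more than one absolutely unbiased estimator.*

The proof is in Appendix 3. It rests on the fact that the likelihood of the excesses is a function of $\prod(1+\theta y_i)=1+\sum\theta^ke_k$. It is therefore a plane wave in the coordinates $e_k$, and its normal $(\theta,\dots,\theta^n)$ is a geometric progression. The operators in (4) express that constraint.

For $N\ge4$, any smooth $\phi_j$ with compact support inside the image of $\mathcal C$ may be used. The unbiased estimators then form an infinite-dimensional family.

The equivalence of (a) and (b) explains why the elementals work for both signs of $\xi$: *any* estimator that is unbiased for $\xi$ on an interval is unbiased everywhere. It also shows that $|\xi|$ and $\max(\xi,0)$ have no absolutely unbiased estimators.

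## 6 Efficiency and Optimality

**Proposition 4.**

*(a) For $N=3$, $\hat\xi_{13}$ is the only absolutely unbiased estimator of $\xi$. The minimum unbiased variance is thus exactly $\xi^2+2\pi^2/3$.*

*(b) For $N\ge4$, let $T$ be any unit-sum linear combination of elementals, with fixed weights. There is a bounded invariant statistic $Z$ such that $T-Z$ is absolutely unbiased and*

$$\operatorname{Var}(T-Z)<\operatorname{Var}(T)\quad\text{for every }\xi\in\mathbb R.$$

*(c) For $N\ge4$, no absolutely unbiased estimator of $\xi$ has minimum variance at all parameter values.*

Part (a) follows from Propositions 1 and 3. Parts (b) and (c) are proved in Appendix 4.

Part (b) applies to the linearly-rising combination, to every extreme U-Pickands estimator, and to the combinations that McRobie (2013) optimised at a chosen $\xi$. The correction $Z$ is a second-order differential operator, involving three data points, applied to a bump function. One correction serves for all $\xi$ because the relevant likelihood has a logarithmic gradient that is locally bounded uniformly in $\xi$. No claim is made that the reduction in variance is large.

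## 7 Summary

The absolutely unbiased estimators for the GPD tail have been described at every sample size. Among functions of $\xi$ analytic at zero, the estimable ones are exactly those that continue to both open half-planes, and three observations suffice for each. The elemental is unique when $N=3$. For larger samples, (4) gives all the alternatives, and no combination of elementals is admissible among them. Functions that are not analytic at zero have not been classified, and all results concern the pure GPD family.

## Appendix 1: Proof that $\hat\xi_{I,I+2}$ is distributed as $\xi E+W_I$

Let $G$ and $f$ be the survival function and density of the GPD with $\mu=0$, $\sigma=1$. On the support, $G(u)=(1+\xi u)f(u)$.

For $J=I+2$ we have $\tau=1-t$, so $\hat\xi_{I,I+2}=K(t)$ with

$$K(x)=(I+1)\log(1-x)-I\log x,\qquad K'(x)=-\frac{I+x}{x(1-x)}.$$

Conditioning on $X_{I+2}$ shows that $t$ is distributed as $V_2/V_1$, where $V_2<V_1$ are the two smallest of $I+1$ independent variables with density $f$. Their joint density is $I(I+1)G(v_1)^{I-1}f(v_1)f(v_2)$.

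Fix $x\in(0,1)$ and put $w(u)=G(u)^{I-1}f(u)f(xu)$. The distribution function and density of $t$ are

$$H(x)=(I+1)x\int(1+\xi u)\,w(u)\,du,\qquad h(x)=I(I+1)\int u\,w(u)\,du,$$

with integrals over the support of $f$. Now

$$-\frac d{du}\big[G(u)^IG(xu)\big]=w(u)\big[I(1+\xi xu)+x(1+\xi u)\big]=w(u)\big[(I+x)(1+\xi u)-\xi I(1-x)u\big].$$

The left side integrates to $1$. Hence

$$H(x)-\xi\,\frac{h(x)}{|K'(x)|}=\frac{(I+1)x}{I+x}.$$

The right side is free of $\xi$. As $K$ decreases from $\infty$ to $-\infty$, the distribution function $\Phi_\xi$ of $K(t)$ therefore satisfies $\Phi_\xi+\xi\Phi_\xi'=\Phi_0$.

Differentiating in the sense of distributions and taking Fourier transforms gives

$$\langle e^{i\omega K(t)}\rangle_\xi=(1-i\omega\xi)^{-1}\langle e^{i\omega K(t)}\rangle_0.$$

This is the stated decomposition, with $W_I$ having the law $\Phi_0$.

To identify $W_I$, take $\xi=-1$. Then $t$ is uniform, so

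$$\frac{\langle e^{zW_I}\rangle}{1+z}=\int_0^1x^{-Iz}(1-x)^{(I+1)z}dx=\frac{\Gamma(1-Iz)\,\Gamma(1+(I+1)z)}{\Gamma(2+z)}.$$

Finally, $\log\Gamma(1+z)=\Gamma'(1)z+\pi^2z^2/12+O(z^3)$. Thus $W_I$ has mean zero and variance $\frac{\pi^2}{6}[I^2+(I+1)^2-1]=\pi^2I(I+1)/3$. ∎

## Appendix 2: Functions of the tail parameter

That (iii) implies (i) is immediate.

**(i) implies (ii).** Fix $\epsilon=\pm1$ and take $\mu=0$, $\sigma=1/\alpha$, $\xi=\epsilon/\alpha$ with $\alpha>0$. The joint density is $N!\,\alpha^Ne^{-\alpha|S|-S}$, where $S=\sum_i\log(1+\epsilon x_i)$, on a set that does not depend on $\alpha$. So $\alpha^{-N}g(\epsilon/\alpha)$ is a Laplace transform converging absolutely for every $\alpha>0$. It is therefore holomorphic on $\operatorname{Re}\alpha>0$, which gives (ii).

**(ii) implies (iii).** The two extensions agree with the power series at $0$ on some disc $|\xi|<1/R$. Hence $g(1/z)$ is holomorphic outside $[-iR,iR]$, including at infinity.

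In (3) use the boundary of the rectangle $|\operatorname{Re}z|\le\delta$, $|\operatorname{Im}z|\le R+1$, with $0<\delta<1/(I+1)$. The function $M_I$ is holomorphic and has no zeros there, so the integral does not depend on $\delta$. It is real by conjugate symmetry, and $|\hat g|\le A_\delta\exp(\delta|\hat\xi_{I,I+2}|)$ for every such $\delta$. By Proposition 1, all moments of $\hat g$ are finite.

Given $\xi$, choose $\delta|\xi|<1$. Fubini's theorem and Proposition 1 give

$$\langle\hat g\rangle=\frac1{2\pi i}\oint\frac{g(1/z)}{z(1-z\xi)}\,dz.$$

For $\xi\ne0$ the integrand is $O(z^{-2})$ at infinity. Its only possible pole outside the contour is $z=1/\xi$, with residue $-g(\xi)$. So $\langle\hat g\rangle=g(\xi)$. For $\xi=0$, expansion at infinity gives $g(0)$.

**The case $N\le2$.** It suffices to treat $N=2$. At $\xi=-1$ the GPD is uniform on an arbitrary interval $(a,b)$. If $T$ is unbiased for $g(\xi)$, then $T-g(-1)$ integrates to zero over every triangle $a<x_2<x_1<b$. By inclusion and exclusion it integrates to zero over every rectangle in $\{x_2<x_1\}$. Hence $T$ is constant, and so is $g$. ∎

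## Appendix 3: Completeness

### Preliminaries

Given $X_N=m$, the excesses have density $n!\,\sigma_m^{-n}\prod f(y_i/\sigma_m)$ on $\mathcal C$. Since $Z$ is integrable when $\xi=\sigma=1$ and $\mu=-1,-2,\dots$, for almost every $m$ we have

$$\int_{\mathcal C}|Z_m(y)|\,(1+e_1)^{-2n}\,dy<\infty.\tag{5}$$

Only such $m$ are considered. In particular, $\zeta_m$ is tempered.

Put $S_\theta(y)=\sum_i\log(1+\theta y_i)$. For nonzero $y$ in the closure of $\mathcal C$, this increases from $-\infty$ to $\infty$, with positive derivative, as $\theta$ runs over $(-1/y_1,\infty)$. Let $\theta(s,y)$ solve $S_\theta(y)=s$, and define

$$\rho_s(y)=\frac{s}{\theta(s,y)},\qquad\rho_0(y)=e_1.$$

By the analytic implicit function theorem, $\rho_s(y)$ is positive and jointly real-analytic. It is homogeneous of degree one in $y$. When $\theta$ and $s$ are nonzero and of the same sign,

$$\{y\in\mathcal C:\ 1+\theta y_1>0,\ |S_\theta(y)|\le|s|\}=\{y\in\mathcal C:\ \rho_s(y)\le s/\theta\}.\tag{6}$$

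Consider the condition

$$\int_{\mathcal C\cap\{\rho_s\le r\}}Z_m(y)\,dy=0\quad\text{for all }r>0.\tag{$R_s$}$$

The integral is continuous in $r$, since the level sets of $\rho_s$ have measure zero.

### Step 1: (b) gives $(R_s)$ on a half-line

Shrink the interval in (b) so that it excludes $0$, and let $\epsilon$ be its sign. Fix $\xi$ in it and fix $x_0\in\mathbb R$. Let $\mu$ range over $\epsilon(\mu-x_0)>0$, with $\sigma=\xi(\mu-x_0)$.

Write $\theta=1/(m-x_0)$. Up to a factor depending only on the parameters, the joint density of $(X_N,y)$ is

$$\mathbf 1\{m>\mu\}\;|m-x_0|^{-N(1+1/\xi)}\;e^{-(1+1/\xi)S_\theta(y)}$$

on the set where $\epsilon\theta>0$ and $1+\theta y_1>0$. Here $\mu$ appears only in the indicator. Differentiating the vanishing expectation with respect to $\mu$ gives

$$\int_{1+\theta y_1>0}Z_m(y)\,e^{-(1+1/\xi)S_\theta(y)}\,dy=0,\tag{7}$$

with absolute convergence, for almost every $m$ with $\epsilon(m-x_0)>0$.

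Apply Fubini's theorem in $(m,x_0,\xi)$. For almost every $m$, and almost every $\theta$ of sign $\epsilon$, (7) holds for almost every $\xi$ in the interval. By uniqueness of Laplace transforms, the image of $Z_m\,dy$ under $S_\theta$ is zero. By (6) and continuity in $r$, $(R_s)$ holds for every $s$ of sign $\epsilon$.

### Step 2: continuation in $s$

Suppose $(R_s)$ holds for all $s$ on a half-line. For real $c$, put

$$\Psi_c(s)=\int_{\mathcal C}Z_m(y)\exp\big[-(\log\rho_s(y)-c)^2\big]\,dy.$$

We have $\log\rho_s(y)=\log e_1+\log\rho_s(y/e_1)$, and $y/e_1$ lies in a compact simplex. So each real $s_0$ has a complex neighbourhood on which the last term is holomorphic in $s$ and bounded uniformly in $y$. There the integrand is bounded by a constant times $|Z_m|\exp[-\frac12(\log e_1)^2]$, which is integrable by (5).

Thus $\Psi_c$ is real-analytic on $\mathbb R$. It vanishes on the half-line, and hence everywhere.

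Now fix any real $s$, and let $\nu$ be the image of $Z_m\,dy$ under $\log\rho_s$. We have shown that $\int e^{2cu}e^{-u^2}d\nu(u)=0$ for all real $c$. Therefore $\nu=0$, which is $(R_s)$.

### Step 3: $(R_s)$ for all $s$ gives (a)

Let $\xi\neq0$. The conditional density of $y$ given $X_N=m$ is a function of $S_\theta(y)$, with $\theta=\xi/\sigma_m$, on $\{1+\theta y_1>0\}$. By (6), the image of $Z_m\,dy$ under $S_\theta$ is zero. For $\xi=0$ the conditional density is a function of $\rho_0$, and $(R_0)$ applies. In each case the conditional mean of $Z$ vanishes for almost every $m$, which gives (a).

Since (a) trivially implies (b), Steps 1–3 show that both are equivalent to the statement that, for almost every $m$, $(R_s)$ holds for all $s>0$.

### Step 4: the Laplace transform

The following theorem is used (Vladimirov, 2002, §12). Write $\delta(p)=\min_k\operatorname{Re}p_k$ for $p\in\mathbb C^n$. The Laplace transform is a bijection from the tempered distributions supported in $[0,\infty)^n$ onto the algebra $\mathcal H$ of holomorphic functions on $\{\delta(p)>0\}$ that satisfy

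$$|\Phi(p)|\le A\,(1+|p|)^a\,(1+1/\delta(p))^a$$

for some $A$ and $a$. Under it, $\partial/\partial e_k$ becomes multiplication by $p_k$.

The transform of $\zeta_m$ is

$$L(p)=\int_{\mathcal C}Z_m(y)\exp\Big(-\sum_kp_ke_k\Big)\,dy.$$

By (5) and $e_k\le e_1^k$, both $L$ and each $p_k\,\partial L/\partial p_k$ lie in $\mathcal H$.

For $p_k=\lambda\theta^k$ we have $\sum p_ke_k=\lambda(e^{S_\theta}-1)$. By (6) and Laplace uniqueness, $(R_s)$ holds for all $s>0$ if and only if

$$L(\lambda\theta,\lambda\theta^2,\dots,\lambda\theta^n)=0\quad\text{for all }\lambda,\theta>0.\tag{8}$$

Equation (4) is equivalent to

$$L=\sum_{j=2}^{n-1}(p_{j-1}p_{j+1}-p_j^2)\,\Phi_j,\qquad\Phi_j\in\mathcal H.\tag{9}$$

Clearly (9) implies (8). It remains to prove the converse.

### Step 5: division

This is Hadamard's lemma in logarithmic coordinates, with control of growth. Put $w_k=\log p_k$, so that $|\operatorname{Im}w_k|<\pi/2$, and define

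$$\bar w_k=\frac{(n-k)w_1+(k-1)w_n}{n-1},\qquad p_k(t)=\exp\big(\bar w_k+t(w_k-\bar w_k)\big),\quad0\le t\le1.$$

Each exponent is a convex combination of $w_1,\dots,w_n$. The function $\log\operatorname{Re}e^v=\operatorname{Re}v+\log\cos\operatorname{Im}v$ is concave on the strip. Hence

$$\delta(p(t))\ge\delta(p),\qquad\max_k|p_k(t)|\le\max_k|p_k|.\tag{10}$$

When $w_1$ and $w_n$ are real, $p(0)$ is a positive geometric progression, so $L(p(0))=0$ by (8). By the identity theorem, $L(p(0))=0$ for all $w_1,w_n$ in the strip. Therefore

$$L(p)=\sum_k(w_k-\bar w_k)\int_0^1\Big(p_k\frac{\partial L}{\partial p_k}\Big)(p(t))\,dt,$$

and by (10) each integral lies in $\mathcal H$.

Each linear form $w_k-\bar w_k$ vanishes when all the second differences $d_j=w_{j-1}-2w_j+w_{j+1}$ vanish. It is therefore a linear combination of $d_2,\dots,d_{n-1}$.

Finally, let $r_j=\exp\frac12(w_{j-1}+w_{j+1})$, so that $\operatorname{Re}r_j\ge\delta(p)$. Then

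$$d_j=2(\log r_j-\log p_j)=(p_{j-1}p_{j+1}-p_j^2)\cdot\frac2{r_j+p_j}\int_0^1\frac{dt}{p_j+t(r_j-p_j)}.$$

The factor multiplying the quadratic is holomorphic and bounded by $\delta(p)^{-2}$, so it lies in $\mathcal H$. This proves (9).

When $n=2$ we have $\bar w=w$. Then $L=0$, and $Z_m=0$ almost everywhere. ∎

## Appendix 4: Optimality

Here $n\ge3$. For $2\le j<k\le n$, define

$$D=(y_1-y_j)\,\partial_1\partial_j+(y_j-y_k)\,\partial_j\partial_k+(y_k-y_1)\,\partial_k\partial_1,\qquad\partial_i=\frac{\partial}{\partial y_i}.$$

Two properties are needed.

First, $D$ is formally self-adjoint. Indeed $\partial_a\partial_b[(y_a-y_b)u]=(y_a-y_b)\partial_a\partial_bu+\partial_bu-\partial_au$, and the first-order terms cancel around the cycle.

Second, $D$ annihilates $P=\prod f(\lambda y_i)$ wherever $P>0$. Since $\partial_aP=-(1+\xi)\lambda P/(1+\xi\lambda y_a)$, the expression $DP$ contains the factor

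$$(y_1-y_j)(1+\xi\lambda y_k)+(y_j-y_k)(1+\xi\lambda y_1)+(y_k-y_1)(1+\xi\lambda y_j)=0.$$

### The invariant likelihood

Define

$$q(y)=n!\int_0^\infty\lambda^{n-1}\prod_if(\lambda y_i)\,d\lambda,$$

which is homogeneous of degree $-n$. An invariant statistic $h$ has mean $\int_\Sigma hq$, where $\Sigma$ is the slice $\{y\in\mathcal C:y_1=1\}$ with measure $dy_2\cdots dy_n$.

For $\xi=-1/\beta<0$,

$$q=n!\,(\beta/y_1)^n\int_0^1u^{n-1}(1-u)^{\beta-1}\prod_{i\ge2}(1-uy_i/y_1)^{\beta-1}\,du.$$

So $q$ is smooth and positive on $\mathcal C$ for every $\xi$. Moreover $Dq=0$. For $\xi\ge0$ or $\beta>3$ this follows by differentiating under the first integral. For other $\beta>0$ it follows by analyticity in $\beta$ of the second.

Let $\phi$ be smooth and homogeneous of degree one, with compact support on $\Sigma$. Let $u$ be smooth and homogeneous of degree $-n$. Then

$$\int_\Sigma u\,D\phi=\int_\Sigma\phi\,Du.\tag{11}$$

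To see this, note that by self-adjointness the difference of the integrands is a sum of terms $\partial_iv$, with $v$ homogeneous of degree $1-n$ and compactly supported on $\Sigma$. For $i\ge2$ such a term integrates to zero. For $i=1$, Euler's identity gives $\partial_1v=-\sum_{i\ge2}\partial_i(y_iv)$ on $\Sigma$, which also integrates to zero.

### Bounds uniform in $\xi$

Put $\ell_i=\partial_i\log q$. We claim that for all $\xi$, at points of $\Sigma$ with $y_2\le\frac12$,

$$\ell_1\le-1,\qquad|\ell_i|\le\frac{2n}{y_i},\qquad|\ell_j-\ell_k|\le\frac{2n\,(y_j-y_k)}{y_jy_k}.\tag{12}$$

Euler's identity gives $\sum y_i\ell_i=-n$. For $i\ge2$,

$$-\ell_i=\operatorname{avg}\frac{(1+\xi)\lambda}{1+\xi\lambda y_i},\tag{13}$$

where avg is the mean under the probability density proportional to $\lambda^{n-1}\prod f(\lambda y_i)$.

Suppose $\xi>-1$. The function $\lambda^n\prod f(\lambda y_i)$ vanishes at both ends of its support. Integrating its derivative shows that the numbers

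$$c_i=\operatorname{avg}\frac{(1+\xi)\lambda y_i}{1+\xi\lambda y_i},\qquad1\le i\le n,$$

sum to $n$. By (13) and Euler's identity, $c_i=-y_i\ell_i$ for every $i$, including $i=1$. As $c_1\ge\dots\ge c_n>0$, the first two bounds follow.

Suppose $\xi\le-1$. Since $|\xi|\lambda<1$ on the support, (13) gives $0\le y_i\ell_i\le y_i/(1-y_i)\le1$ for $i\ge2$. Euler's identity then gives $-2n\le\ell_1\le-n$.

For the third bound, the integrand in (13) has constant sign. The ratio of its values for $j$ and $k$ is $(1+\xi\lambda y_k)/(1+\xi\lambda y_j)$. This lies in $[y_k/y_j,1]$ if $\xi\ge0$, and in $[1,(1-y_k)/(1-y_j)]$ if $\xi<0$. In both cases it is within $(y_j-y_k)/y_j$ of $1$. This proves (12).

### A region of constant sign

Write $T=\sum a_{il}\log(y_i-y_l)$, summed over $i<l\le N$ with $y_N=0$, and put $T_i=\partial_iT$. Since $Dq=0$, on $\Sigma$ we have

$$\begin{aligned}\Lambda:=\frac{D(Tq)}q={}&\frac{a_{1j}}{1-y_j}+\frac{a_{jk}}{y_j-y_k}-\frac{a_{1k}}{1-y_k}+\ell_1\big[(1-y_j)T_j-(1-y_k)T_k\big]\\&+T_1\big[(1-y_j)\ell_j-(1-y_k)\ell_k\big]+(y_j-y_k)(T_j\ell_k+T_k\ell_j).\end{aligned}$$

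We show that $j$, $k$, a closed ball $B\subset\Sigma\cap\{y_2<\frac12\}$, a sign and a constant $\kappa>0$ can be chosen so that

$$\pm\Lambda\ge\kappa\quad\text{on }B,\text{ for all }\xi.\tag{14}$$

All error terms below are uniform in $\xi$, by (12).

*Case 1: $a_{jk}\ne0$ for some $2\le j<k\le n$.* Choose such a pair with $k-j$ minimal. Let $y_j,\dots,y_k$ tend to $\frac14$, while the other coordinates $y_i$ with $2\le i\le n$ stay in a compact subset of $(0,\frac12)\setminus\{\frac14\}$. Put $\Delta=y_j-y_k$. By minimality,

$$T_j=\frac{a_{jk}}\Delta+O(1),\qquad T_k=-\frac{a_{jk}}\Delta+O(1),\qquad T_1=O(1).$$

Hence

$$\frac{\Delta\,\Lambda}{a_{jk}}=1+\frac32\,\ell_1+o(1)\le-\frac12+o(1),$$

which gives (14).

*Case 2: all those weights vanish.* We first show that, for some pair $2\le j<k\le n$, the numbers

$$\alpha_1=a_{1j}-a_{1k},\qquad\alpha_2=a_{jN}-a_{kN}$$

are not both zero.

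Let $b_{il}(x)$ be the Beta$(i,l-i)$ density. Every combination of elementals satisfies $\sum a_{il}b_{il}=0$. This is McRobie's cancellation: $(J-1)b_{I,J-1}-(J-I-1)b_{IJ}-Ib_{I+1,J}$ contains the factor $1-(1-x)-x$.

If $a_{1i}=u$ and $a_{iN}=v$ for all $2\le i\le n$, the identity reads

$$u\sum_{i=2}^n(i-1)(1-x)^{i-2}+nv+n(a_{1N}-v)(1-x)^{n-1}=0.$$

As $n\ge3$, the coefficient of $1-x$ gives $u=0$. Then $v=0$ and $a_{1N}=0$, so $T=0$. This is impossible, since $T$ has mean $\xi$.

Fix a pair with $(\alpha_1,\alpha_2)\ne(0,0)$, and let $y_2,\dots,y_n$ all tend to some $\eta\in(0,\frac12)$. In this case $T_i=-a_{1i}/(1-y_i)+a_{iN}/y_i$ for $i\ge2$. By (12),

$$\Lambda=\frac{\alpha_1}{1-\eta}+\ell_1\Big[\alpha_2\,\frac{1-\eta}\eta-\alpha_1\Big]+o(1).$$

If $\alpha_2=0$, then $\Lambda/\alpha_1\ge2+o(1)$. If $\alpha_2\ne0$, then $\ell_1\le-1$ gives $\Lambda/\alpha_2\le-1+o(1)$ for a sufficiently small fixed $\eta$. Either way (14) holds.

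### Proof of Proposition 4(b)

Take a smooth $\phi\ge0$ on $\Sigma$, not identically zero and supported in $B$, and extend it homogeneously with degree one. Put $Z_0=\pm D\phi$, with the sign in (14). This statistic is bounded and invariant.

Applying (11) with $u=q$ and with $u=Tq$ gives

$$\langle Z_0\rangle=0,\qquad\langle TZ_0\rangle=\pm\int_\Sigma\phi\,\Lambda\,q\ \ge\ \kappa\int_\Sigma\phi\,q.$$

By (12), $\sup_Bq/\inf_Bq$ is bounded uniformly in $\xi$. So $\langle Z_0^2\rangle\le A\int_\Sigma\phi q$, with $A$ independent of $\xi$.

The variance of $T$ is finite, since log-spacings have moments of all orders. With $Z=(\kappa/A)Z_0$,

$$\operatorname{Var}(T-Z)\le\operatorname{Var}(T)-\frac{\kappa^2}A\int_\Sigma\phi\,q<\operatorname{Var}(T)$$

for every $\xi$. ∎

### Proof of Proposition 4(c)

Suppose $T$ is absolutely unbiased and has minimum variance at all parameter values. Let $\psi(m,y)$ be smooth with compact support in $\mathbb R\times\mathcal C$.

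For $\xi>0$, the joint density $P$ of $(X_N,y)$ is smooth in $y$ and satisfies $DP=0$. So $\langle D\psi\rangle=0$ for $\xi>0$, and by Proposition 3 for all $\xi$. Minimality then forces $\langle T\,D\psi\rangle=0$. Thus, for $\xi>0$, $D(TP)=0$ as a distribution on $\{m>\mu\}$.

Let $Q$ be the symmetric $3\times3$ matrix, indexed by $1,j,k$, with zero diagonal and entries

$$Q_{1j}=y_1-y_j,\qquad Q_{jk}=y_j-y_k,\qquad Q_{k1}=y_k-y_1.$$

Its determinant is twice the product of these entries, and so is nonzero. Put $V=Q\,(\partial_1T,\partial_jT,\partial_kT)^{\mathsf T}$. With $x_0=\mu-\sigma/\xi$, the equation $D(TP)=0$ becomes

$$DT=\Big(1+\frac1\xi\Big)\sum_{a\in\{1,j,k\}}\frac{V_a}{y_a+m-x_0}\quad\text{on }\{m>\mu\},$$

for all $\xi>0$ and $x_0<\mu$.

Two values of $\xi$ show that the sum vanishes. Three values of $x_0$ give an invertible Cauchy matrix, so $V=0$. Hence $\partial_1T=\partial_jT=\partial_kT=0$. As $j$, $k$ and $\mu$ are arbitrary and $\mathcal C$ is connected, $T$ is a function of $X_N$ alone.

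At $\xi=-N$ the minimum $X_N$ is uniform on an arbitrary interval. Unbiasedness there forces $T=-N$ almost everywhere, which contradicts unbiasedness at any other $\xi$. ∎
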